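\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\calA}{\mathcal A}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\Ent}{\mathsf H}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Reg}{\mathfrak R^\star}
\newcommand{\Val}{\mathfrak V}
\newcommand{\IC}{\mathfrak J}
\newcommand{\AIR}{\mathrm{AIR}}
\newcommand{\proofinappendix}[1]{\par\noindent\emph{Proof.} See Appendix~\ref{#1}.\par\medskip}

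\title{Completeness of Bellman Information Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether every sequential decision problem has a prior and an
information index for which a Bellman--Fano lower bound is nearly tight.
Our certificates compare a fixed fraction of the index entropy with the
information available within a regret budget. For every stationary problem
with $K$ actions, certificates with the optimal-action index determine the
minimax regret, maximized over known action prices, up to a factor
$O(\log^4(KT))$. The model class may be arbitrarily large and nonconvex.
For fixed rewards whose gaps grow like the $\kappa$th power of a metric,
no prices are needed and the factor is $O(\log^\kappa(T\log N))$, where
$N$ is a covering number of the optimal actions.

General bounds based on one-step information lose the log-cardinality of
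the model class. We show that almost all of this loss is unavoidable. Two
problems with $2^m$ models have identical rewards, and their one-step
informations agree within a factor $1-\varepsilon$ for every prior, index,
and action. Their minimax regrets are $O(\varepsilon^{-1}\log m)$ and
$\Omega(m/\log m)$. The same example shows that our certificates can be far
from tight when both prices and metric growth are absent.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Minimax rates in a fixed experiment are usually found by balancing the
entropy that an accurate decision must resolve against the information that
the data supply \citep{birge1983,yang1999}. A sequential learner chooses its
own experiment and pays for it in regret. Does the same balance still
determine the minimax value?

The general answers now available use one-step quantities. The information
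ratio and its algorithmic version, AIR, give upper bounds
\citep{russo2016,lattimore2021,xu2025}. The decision-estimation coefficient
(DEC) gives both upper and lower bounds \citep{foster2021,foster2023}.
For a finite model class $\Omega$, the resulting sample complexities differ
by a factor of about $\log|\Omega|$. This factor is often a power of the
dimension or of the horizon, and \citet{chen2024} identify it as a main open
question of the theory. For convex classes it can be replaced by the
logarithm of the number of actions or of a fractional covering number
\citep{foster2022,chen2024}.

Fano's method can capture the missing entropy in particular problems. It
has interactive versions \citep{chen2024,bongole2026}, but these take the
hard prior as an input. \citet{xu2026} proposes to choose an index
$Y=\chi(\omega)$ along with the prior, and to follow the information about
$Y$ through a Bellman recursion. That paper obtains matching bounds under
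admissibility, calibration, and growth conditions, and notes that none of
its examples verifies the last two together for the exact program. It
leaves open whether a suitable prior and index exist in general.

We prove that they exist in two broad settings, for a form of the
Bellman--Fano certificate that charges the learner for exploration. The
certificate makes two claims. Every accurate decision reveals at least
$1/12$ of the entropy of $Y$, and every inexpensive algorithm learns at most
$1/24$ of it. We show that if no prior and index have both properties, then
there is an algorithm with small regret in every environment. Thus the
ability to learn a small fraction of each relevant index can be amplified
into a nearly minimax policy.

The algorithm repeatedly chooses an index that balances loss against
entropy. Each phase either removes a constant fraction of that entropy or
finds that it is already negligible. Since progress is multiplicative, the
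number of phases depends on the logarithm of the entropy. For general
rewards, we turn the code length $\log(1/q(y))$ in Xu's potential into a
price on action $y$. A small random perturbation of this price then
isolates the optimal action.

We also show that information along the trajectory cannot in general be
replaced by its one-step counterpart. For problems with hidden rewards,
\citet{foster2023multi} rule out tight complexity measures that use only
values and pairwise divergences. Our separation has observed rewards and
nearly preserves the divergences between all mixtures of models.

\subsection{Main contributions}
\begin{enumerate}[leftmargin=2em]
\item For every stationary finite-action class, the optimal-action index
gives a sandwich for the minimax regret under the least favorable known
prices. The gap is $O(\log^4(KT))$, whatever the model class
(Theorem~\ref{thm:prices}).

\item For sequential estimation in any compact metric space, and for regret
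under metric growth, the dependence of the gap on the covering number is
doubly logarithmic (Theorem~\ref{thm:metric} and
Corollary~\ref{cor:growth}). For $\kappa=1$ this dependence is sharp for our
certificates (Proposition~\ref{prop:sharp}).

\item Two problems with the same rewards and nearly equal one-step
information can have regrets that differ by a factor
$(\log|\Omega|)^{1-o(1)}$ (Theorem~\ref{thm:separation}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:model} introduces the model and the certificates.
Section~\ref{sec:sandwich} states the two sandwiches, and
Section~\ref{sec:separation} gives the separation. All proofs are in
Appendix~\ref{app:proofs}.

\section{Sequential decision making and indexed certificates}
\label{sec:model}

\subsection{Stationary controlled experiments}

Let $\Omega$ be a finite set of environments. In environment $\omega$,
action $a\in\calA$ produces a fresh observation with law
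$P_\omega(\cdot\mid a)$. The action and observation spaces are standard
Borel, and all maps are measurable. An algorithm chooses each action $A_t$
from the history $H_{t-1}$, possibly at random. The model includes
structured bandits, stochastic partial monitoring, and episodic
reinforcement learning with policies as actions.

We write $W$ for an environment drawn from a prior $\mu$, and $\Ent$ for
Shannon entropy. Logarithms are natural. The letter $C$ denotes a universal
constant that may change from line to line.

\paragraph{Regret and prices.}
Each environment has a reward function $f_\omega:\calA\to[0,1]$. A
\emph{price function} $b:\calA\to\R$ is known to the learner and does not
affect the observations. The gap and the minimax regret are
\[
 \ell^b_\omega(a)=\sup_{a'}\{f_\omega(a')-b(a')\}-\{f_\omega(a)-b(a)\},
 \qquad
 \Reg_T(b)=\inf_{\mathsf{Alg}}\max_{\omega}
 \E_\omega\sum_{t=1}^T\ell^b_\omega(A_t).
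\]
We omit $b$ when it is zero.

\paragraph{Stopped problems.}
A stopped problem has a bounded running cost $c_\omega(a)\ge0$ and a bounded
terminal loss $D_\omega(z)\ge0$ on a decision set $\calZ$. A $T$-round
algorithm stops at a time $\tau\in\{0,\dots,T\}$ and outputs $\widehat Z$.
Its \emph{cost} is $\sum_{t\le\tau}c_\omega(A_t)$. The minimax value is
\[
 \Val_T=\inf_{\mathsf{Alg}}\max_\omega
 \E_\omega\Big[\sum_{t\le\tau}c_\omega(A_t)+D_\omega(\widehat Z)\Big].
\]
Taking $c=0$ gives estimation with a budget of $T$ adaptive experiments.

\subsection{Admissible priors and indices}

An index is a map $\chi$ on $\Omega$, and we put $Y=\chi(W)$.

\begin{definition}[Admissible pair and information complexity]
\label{def:admissible}
A pair $(\mu,\chi)$ with $\Ent(Y)>0$ is \emph{admissible at level $R>0$} if
the following conditions hold.
\begin{enumerate}[leftmargin=2.5em]
\item[(E)] Every decision $\widehat Z$ drawn from a kernel given $W$ with
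$\E D_W(\widehat Z)\le R$ satisfies $I(Y;\widehat Z)\ge\Ent(Y)/12$.
\item[(C)] Every $T$-round algorithm with expected cost at most $R$ under
$\mu$ satisfies $I(Y;H_\tau)\le\Ent(Y)/24$.
\end{enumerate}
The information complexity $\IC_T(c,D)$ is the supremum of the levels at
which some pair is admissible, or zero if there is none.

For regret we take $\calZ=\calA$ and write
$\IC_T(b)=\IC_T(\ell^b,T\ell^b)$. We write $\IC_T^{\AIR}(b)$ when
$\chi(\omega)$ is required to be an optimal action under the prices $b$.
\end{definition}

\begin{proposition}[Lower bound]
\label{prop:lower}
We have $\IC_T(c,D)\le\Val_T$ and
$\IC^{\AIR}_T(b)\le\IC_T(b)\le\Reg_T(b)$.
\end{proposition}
\proofinappendix{app:lower}

\paragraph{The entropy condition.}
Condition (E) does not involve the observation laws. It is the
rate--distortion form of Fano's inequality. To relate it to ghost entropy,
call $y$ compatible with $z$ if $D_\omega(z)\le2R$ for some $\omega$ in the
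support of $\mu$ with $\chi(\omega)=y$. Suppose that, for each $z$, the
compatible indices have probability at most $p$. Markov's inequality and
data processing give $I(Y;\widehat Z)\ge\frac12\log(1/p)-\log2$. Hence (E)
holds when this quantity is at least $\Ent(Y)/12$.

\paragraph{The capacity condition.}
Condition (C) does not involve the terminal decision. Let $s$ be the
posterior, and let $\mathcal I_\chi(s,a)$ and $c(s,a)$ be the one-step
information about $Y$ and the expected cost under $s$. For $\gamma>0$, set
\[
 V^\gamma_{T+1}=0,\qquad
 V^\gamma_t(s)=\max\Big\{0,\ \sup_{a}\big[\mathcal I_\chi(s,a)
 -c(s,a)/\gamma+\E V^\gamma_{t+1}(s^+)\big]\Big\},
\]
where $s^+$ is the next posterior. By the chain rule and Lagrange duality,
(C) states that $\inf_\gamma\{V_1^\gamma(\mu)+R/\gamma\}\le\Ent(Y)/24$.
This is the capacity recursion of \citet{xu2026} with a cost term and a
stopping option added. Without the cost term, one expensive revealing action
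would make every index learnable. Our proofs use (C) directly.

\section{The information-complexity sandwich}
\label{sec:sandwich}

\subsection{Entropy-penalized indices}

Both upper bounds use the potential
\begin{equation}
\label{eq:G}
 G(\mu,\lambda)=\min_{\chi:\Omega\to\calZ}
 \big\{\E D_W(\chi(W))+\lambda\Ent(\chi(W))\big\},\qquad W\sim\mu.
\end{equation}
Whenever we use it, $\calZ$ is compact and each $D_\omega$ is continuous, so
the minimum is attained. For small $\lambda$, the potential is small because
a fine index is inexpensive. For large $\lambda$, it bounds the loss of
deciding at once. It therefore suffices to raise $\lambda$ geometrically
while keeping the potential small. Let $\mu_\tau$ denote the posterior when
an algorithm stops.

\begin{lemma}[Iteration over the entropy penalty]
\label{lem:iterate}
Suppose $D\le\overline D$, and fix $\rho>1$ and $R,u,v,w\ge0$. Assume that
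for every prior $\mu$ and every $0<\lambda\le\overline D$, some $T$-round
algorithm satisfies
\begin{equation}
\label{eq:phase}
 \E[\mathrm{cost}]\le R+vG(\mu,\lambda),\qquad
 \E G(\mu_\tau,\rho\lambda)\le(1+u)G(\mu,\lambda)+w.
\end{equation}
Then, for every integer $k\ge0$,
\[
 \Val_{kT}\le kR+(1+kv)(1+u)^k
 \Big\{\sup_\mu G(\mu,\overline D\rho^{-k})+kw\Big\}.
\]
\end{lemma}
\proofinappendix{app:iterate}

If (C) fails for the index attaining \eqref{eq:G}, its entropy can be
reduced by a constant factor, and \eqref{eq:phase} follows. The difficulty
is that the pair may be inadmissible only because (E) fails. An accurate
decision might reveal almost nothing about this particular index. The next
two subsections overcome this in different ways.

\subsection{Every finite-action class}

\begin{theorem}[Optimal-action sandwich]
\label{thm:prices}
Let $|\calA|=K\ge2$. For every class $\Omega$, all observation laws, and
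every $T\ge1$,
\[
 \sup_b\IC_T^{\AIR}(b)\ \le\ \sup_b\Reg_T(b)\ \le\
 C\log^4(eKT)\Big\{1+\sup_b\IC_T^{\AIR}(b)\Big\},
\]
where the suprema are over all price functions $b:\calA\to\R$.
\end{theorem}
\proofinappendix{app:prices}

The proof starts from the law $q$ of the index in \eqref{eq:G}. It raises
the price of each action $y$ by about $(\lambda/T)\log(1/q(y))$ and
subtracts independent exponential noise. The optimal action under these
prices is nearly as good an index as the original one. It also usually wins
by a margin, so Fano's inequality verifies (E) unless its entropy is already
small. The most likely action receives no noise. This keeps the cost of the
perturbation proportional to the entropy when the posterior is concentrated.

\begin{remark}[Scope]
Known prices do not change confidence widths, so the usual bounds proved by
optimism or elimination already hold uniformly in $b$. For other classes the
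supremum over $b$ can exceed $\Reg_T(0)$. Theorem~\ref{thm:separation} shows
that it cannot be dropped.

For convex classes, the one-step bounds of \citet{foster2022} and
\citet{chen2024} already have a gap logarithmic in $K$.
Theorem~\ref{thm:prices} removes convexity. For example, it applies to any
class of uniformly H\"older rewards on a cube of fixed dimension, restricted
to a grid of size polynomial in $T$. The gap is then $O(\log^4T)$, although
the entropy of the class can be a power of $T$.
\end{remark}

\begin{remark}[Infinite classes]
Theorem~\ref{thm:prices} holds for infinite $\Omega$, with finitely supported
priors, if the observation laws have a common $\sigma$-finite dominating
measure. Represent an algorithm by the products of its action probabilities
along histories. These products form a weak$^*$-compact subset of a product
of $L^\infty$ spaces, on which the regret in each environment is continuous.
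The minimax value is therefore the supremum of its values on finite
subclasses.
\end{remark}

\subsection{Fixed losses with metric growth}

When the loss comes from a metric, two accurate decisions must be close to
each other. This replaces the perturbation and improves the dependence on
the number of decisions exponentially.

\begin{theorem}[Metric sandwich]
\label{thm:metric}
Let $(\calZ,d)$ be a compact metric space with targets $z_\omega\in\calZ$.
Let $\kappa\ge1$ and $D_\omega(z)=d(z_\omega,z)^\kappa\le\overline D$, and
let $c$ be any running cost. Fix $\eta>0$, suppose that $N$ closed balls of
radius $\eta^{1/\kappa}$ cover the targets, and put
\[
 k=\big\lceil24\log\big(2+\overline D\,\eta^{-1}\log N\big)\big\rceil.
\]
Then, for a constant $C_\kappa$ depending only on $\kappa$,
\[
 \IC_T(c,D)\le\Val_T,
 \qquad
 \Val_{kT}\le C_\kappa\{k^\kappa\,\IC_T(c,D)+\eta\}.
\]
\end{theorem}
\proofinappendix{app:metric}

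The proof uses a ghost environment, resampled from the posterior given an
accurate decision. If the decision reveals little about the index, the
ghost's index is an accurate description of $W$ with small mutual
information. The following lemma converts it into a deterministic index with
small entropy, which then competes in \eqref{eq:G}.

\begin{lemma}[Functional representation without an additive constant]
\label{lem:representation}
Let $(W,Y)$ take finitely many values. There is a random map $\psi$,
independent of $W$, such that $(W,\psi(W))$ has the law of $(W,Y)$ and
\[
 \Ent(\psi(W)\mid\psi)\le3I(W;Y)+\tfrac12\Ent(Y).
\]
\end{lemma}
\proofinappendix{app:representation}

The construction of $\psi$ is that of \citet{li2018}. Their entropy bound
has an additive constant, which we cannot afford because $\lambda$
eventually reaches $\overline D$.

\begin{corollary}[Regret under metric growth]
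\label{cor:growth}
Let $\calZ\subseteq\calA$ be a compact metric space, and let
$\zeta:\calA\to\calZ$ fix every point of $\calZ$. Suppose that, for some
$\kappa,\Lambda\ge1$ and targets $z_\omega\in\calZ$,
\[
 d(z_\omega,\zeta(a))^\kappa\le\ell_\omega(a)\quad(a\in\calA),
 \qquad
 \ell_\omega(z)\le\Lambda\,d(z_\omega,z)^\kappa\quad(z\in\calZ).
\]
If $N$ closed balls of radius $T^{-1/\kappa}$ cover the targets, then
\[
 \IC_T\le\Reg_T\le
 C_\kappa\Lambda\big\{\log^\kappa(2+T\log N)\,\IC_T+1\big\}.
\]
\end{corollary}
\proofinappendix{app:growth}

For example, consider linear bandits on the unit sphere of $\R^p$, with
$f_\omega(a)=(1+\langle\omega,a\rangle)/2$ and $\Omega$ any finite subset of
the sphere. Then $\ell_\omega(a)=\|\omega-a\|_2^2/4$, and the gap in the
sandwich is $O(\log^2(pT))$. The corollary also covers any finite family of
uniformly smooth and strongly concave rewards with interior maximizers.

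The iterated logarithm cannot be removed for certificates of the form in
Definition~\ref{def:admissible}.

\begin{proposition}[Necessity of the iterated logarithm]
\label{prop:sharp}
For every $n\ge2$ there is a problem as in Theorem~\ref{thm:metric}, with
$\kappa=1$, $c=0$, $\overline D=n$, and $\log\log|\calZ|=\Theta(n)$, such
that $\IC_1(c,D)\le17$ and $\Val_T\ge n/4$ for every $T\le2^{n-2}$.
\end{proposition}
\proofinappendix{app:sharp}

\section{A separation between one-step information and regret}
\label{sec:separation}

\subsection{Diffuse and focused signals}

Let $\Omega=\{\pm1\}^m$, $T=m$, and $n=\lceil128\log(4m)\rceil$. A
\emph{bet} consists of a set $S\subset[m]$ of size $n$ and signs
$\sigma\in\{\pm1\}^S$. It wins if $\sum_{j\in S}\sigma_j\omega_j\ge n/4$.
Its reward is the indicator of winning, and this is also its observation.
The only other action is a \emph{probe}, which has reward zero and returns
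one of two signals.
\begin{itemize}[leftmargin=2em]
\item A \emph{diffuse} signal is a vector $X\in\{\pm1\}^m$ with independent
coordinates and $\E X_j=\omega_j/\sqrt m$.
\item A \emph{focused} signal is a pair $(J,V)\in[m]\times\{\pm1\}$, with $J$
uniform and $\E[V\mid J]=\omega_J/2$.
\end{itemize}
In problem $\mathsf D$, the probe always returns a diffuse signal. In problem
$\mathsf M$, it returns a focused signal with probability
$\varepsilon\in(0,1]$ and a diffuse signal otherwise. The two problems have
the same rewards, with $\log|\Omega|=m\log2$ and $\log K=O(\log^2m)$.

\begin{theorem}[More information, more regret]
\label{thm:separation}
The following hold for all sufficiently large $m$ and all
$\varepsilon\in(0,1]$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every prior $\mu$, index $\chi$, and action $a$,
\[
 (1-\varepsilon)\,\mathcal I^{\mathsf D}_\chi(\mu,a)
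 \le\mathcal I^{\mathsf M}_\chi(\mu,a)
 \le\mathcal I^{\mathsf D}_\chi(\mu,a).
\]
The same inequalities hold for the KL divergence and the squared Hellinger
distance between the observation laws of any two mixtures of environments.
\item $\Reg_T\le C\varepsilon^{-1}\log m$ in problem $\mathsf M$, whereas
$\Reg_T\ge m/(C\log m)$ in problem $\mathsf D$.
\item $\IC_T\le C\log m$ in problem $\mathsf D$.
\item There are variants of the two problems, with $2^{m+1}$ environments,
that satisfy \textup{(i)}, \textup{(ii)}, and the hypotheses of
Corollary~\ref{cor:growth} with $\kappa=\Lambda=1$ and $N=2$.
\end{enumerate}
\end{theorem}
\proofinappendix{app:separation}

By (i), the two problems have the same information ratio for every index, up
to a factor $1-\varepsilon$. Their DECs with mixture references also agree,
up to that factor in the weight on the divergence. By (ii), such quantities
cannot determine regret within a factor smaller than order
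$\log|\Omega|/(\log\log|\Omega|)^2$. For the variants in (iv),
Corollary~\ref{cor:growth} shows that $\IC_T$ does determine both regrets up
to $O(\log m)$. The Bellman recursion therefore detects a difference that
these one-step quantities miss.

Part (iii) limits the method itself. Each environment has many winning bets,
so the learner can accumulate information about every index without locating
one. The proof shows that changing the fractions $1/12$ and $1/24$ would not
help.

\subsection{Resolved and open questions}

Theorem~\ref{thm:prices} and Corollary~\ref{cor:growth} give the matching of
information and entropy sought by \citet{xu2026}, without assuming that a
calibrated hard prior exists. They use the certificate of
Definition~\ref{def:admissible} and do not verify that paper's conditions
literally. Likewise, Theorem~\ref{thm:separation}(iii) concerns certificates
whose entropy side does not depend on the experiment. It does not apply to
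Xu's ghost recursion with history-conditional losses.

Several questions remain. \citet{ma2026} prove a lower bound in terms of
maximal information gain for general continuous kernels. It is open whether
$\IC_T$ is tight up to powers of $\log T$ for the unit ball of every RKHS on
an arbitrary domain. We also do not know whether a one-step quantity
determines $\sup_b\Reg_T(b)$. Finally, our proofs restart the experiment at
each phase, so they do not cover continuing problems without resets, and
they give no efficient method for computing $\IC_T$.

\section{Conclusion}

Under known prices or metric growth, large minimax regret always has an
information-theoretic witness. There is an index that accurate decisions
must partly reveal and that inexpensive algorithms cannot learn. The witness
loses only logarithmic factors, none of which involves the size of the model
class. In general it has to be evaluated along the trajectory, because
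one-step information can miss almost a full factor of $\log|\Omega|$.

\appendix
\section{Proofs}
\label{app:proofs}

We repeatedly use two consequences of $1-x\le\log(1/x)$. If $Y$ has law $q$,
then
\begin{equation}
\label{eq:mode}
 1-\max_yq(y)\le1-\sum_yq(y)^2\le\Ent(Y).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

Let $(\mu,\chi)$ be admissible at level $R$. If an algorithm had both
expected cost and expected terminal loss at most $R$ under $\mu$, data
processing would give
\[
 \Ent(Y)/12\le I(Y;\widehat Z)\le I(Y;H_\tau)\le\Ent(Y)/24.
\]
This contradicts $\Ent(Y)>0$, so $\Val_T\ge R$. For regret, take $\tau=T$ and
let $\widehat Z$ be the action at an independent uniform round. Both
expectations then equal the Bayes regret. \qed

\subsection{Proof of Lemma~\ref{lem:iterate}}
\label{app:iterate}

Let $B_j(\mu)$ be the Bayes value of the stopped problem with $jT$ rounds.
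The attainable risk vectors form a convex subset of $\R^\Omega$, so the
minimax theorem gives $\Val_{jT}=\sup_\mu B_j(\mu)$. This set has a countable
dense subset. Hence a nearly optimal continuation can be chosen measurably
as a function of the posterior. By stationarity, every $T$-round algorithm
then satisfies
\begin{equation}
\label{eq:concatenate}
 B_{j+1}(\mu)\le\E[\mathrm{cost}+B_j(\mu_\tau)].
\end{equation}
We show by induction that, for every $\mu$,
\[
 B_j(\mu)\le jR+(1+jv)(1+u)^j\{G(\mu,\overline D\rho^{-j})+jw\}.
\]
For $j=0$, let $Y$ attain $G(\mu,\overline D)$ and output its most likely
value $y_0$. By \eqref{eq:mode}, the loss is at most
$\E D_W(Y)+\overline D\,\Pp(Y\ne y_0)\le G(\mu,\overline D)$.

For the inductive step, put $g=G(\mu,\overline D\rho^{-j-1})$. Combining
\eqref{eq:concatenate} with \eqref{eq:phase} gives
\[
 B_{j+1}(\mu)\le R+vg+jR+(1+jv)(1+u)^j\{(1+u)g+(j+1)w\}.
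\]
This is at most $(j+1)R+(1+(j+1)v)(1+u)^{j+1}\{g+(j+1)w\}$. \qed

\subsection{Proof of Theorem~\ref{thm:prices}}
\label{app:prices}

The first inequality follows from Proposition~\ref{prop:lower}. For the
second, fix prices $b$ and a number $R>\sup_{b'}\IC_T^{\AIR}(b')$. Put
\[
 L=\log(eKT),\qquad \alpha=\frac1{200},\qquad \delta=\frac1{480L},
 \qquad\rho=1.01.
\]
Consider the stopped problem with $c=\ell^b$ and $D=T\ell^b$. Take $\calZ$
to be the set of actions that are optimal under $b$ in at least one
environment. Rewards lie in $[0,1]$, so $D\le2T$ on $\calZ$. Using an optimal
action as the index gives $G(\mu,\lambda)\le\lambda\log K$. We verify
\eqref{eq:phase} for a fixed prior $\mu$ and $0<\lambda\le2T$.

\paragraph{Perturbed prices.}
Let $Y=\chi(W)$ attain $G=G(\mu,\lambda)$. Let $q$ be its law, $S$ the
support of $q$, and $y_0$ a most likely value. Write $L_y=\log(1/q(y))$ for
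$y\in S$, so that $L_y\ge\log2$ when $y\ne y_0$. Set $\xi_{y_0}=0$. For the
other $y\in S$, draw independent standard exponential variables $\xi_y$,
independently of $W$. Define
\[
 \pi(a)=
 \begin{cases}
 (1-\alpha)\lambda L_a-\alpha\lambda\xi_a,&a\in S,\\
 2T+\lambda L_{y_0}+\lambda,&a\notin S,
 \end{cases}
 \qquad
 b'=b+\frac\pi T,\qquad
 s_\omega(a)=T\ell^b_\omega(a)+\pi(a).
\]
Then $T\ell^{b'}_\omega(a)=s_\omega(a)-\min_{a'}s_\omega(a')$. Let
$\chi'(\omega)$ minimize $s_\omega$, with a fixed rule for ties, and put
$Y'=\chi'(W)$. This is an optimal-action index for $b'$. Every action outside
$S$ has score at least $s_\omega(y_0)+\lambda$, so $\chi'$ takes values in
$S\subseteq\calZ$.

\paragraph{Cost of the perturbation.}
Put $\Xi=\alpha\lambda\sum_{y\in S\setminus\{y_0\}}(\xi_y-L_y)_+$. Since
$\E(\xi_y-L_y)_+=q(y)$, \eqref{eq:mode} gives
$\E\,\Xi\le\alpha\lambda\Ent(Y)$. Moreover,
$\pi(y)+\Xi\ge(1-2\alpha)\lambda L_y$ on $S$, and $\pi+\Xi\ge0$ on $\calA$.
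Let $\Phi=s_W(Y')+\Xi\ge0$. Using $s_W(Y')\le s_W(Y)$ and $\xi_y\ge0$, we
obtain
\begin{equation}
\label{eq:budget}
 \E D_W(Y')+(1-2\alpha)\lambda\E L_{Y'}\le\E\Phi
 \le\E D_W(Y)+(1-\alpha)\lambda\Ent(Y)+\E\,\Xi\le G.
\end{equation}
For every action $a$,
\[
 T\ell^b_W(a)=T\ell^{b'}_W(a)+s_W(Y')-\pi(a)\le T\ell^{b'}_W(a)+\Phi.
\]
Thus, over at most $T$ rounds, regret under $b$ exceeds regret under $b'$ by
at most $\Phi$.

\paragraph{The margin.}
Let $M$ be the difference between the two smallest scores $s_W(a)$, and put
$x=\delta\alpha\lambda$. If $M<x$, the two best actions lie in $S$. One of
them is some $y\ne y_0$, and it satisfies
$|s_W(y)-\min_{a\ne y}s_W(a)|<x$.

Fix such a $y\in S\setminus\{y_0\}$, and condition on $W$ and on all noise
variables except $\xi_y$. For some real $t$,
\[
 s_W(y)-\min_{a\ne y}s_W(a)=\alpha\lambda(t-\xi_y).
\]
The exponential density on $(t-\delta,t+\delta)$ is at most
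$e^\delta\Pp(\xi_y>t)$. Hence
$\Pp(|\xi_y-t|<\delta)\le3\delta\,\Pp(\xi_y>t)$. The event $\xi_y>t$ implies
$Y'=y$. Summing over $y$ and using $L_y\ge\log2$ gives
\begin{equation}
\label{eq:margin}
 \Pp(M<x)\le3\delta\,\Pp(Y'\ne y_0)\le5\delta\,\E L_{Y'}.
\end{equation}

\paragraph{One phase.}
Fix the noise vector $\xi$, and let $h$ be the entropy of $Y'$ for this
$\xi$. Entropy is at most cross-entropy, so $h\le\E[L_{Y'}\mid\xi]$. The
pair $(\mu,\chi')$ is not admissible at level $R$ for the prices $b'$. There
are three cases.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $h=0$, stop at once.
\item If (C) fails, run an algorithm that witnesses the failure. Its expected
regret under $b'$ is at most $R$, and $\Ent(Y'\mid H_\tau)\le23h/24$.
\item Otherwise (E) fails, and we again stop at once. Some decision
$\widehat Z$ has $T\E\ell^{b'}_W(\widehat Z)\le R$ and
$\Ent(Y'\mid\widehat Z)\ge11h/12$. By Markov's inequality, its error
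probability $p=\Pp(\widehat Z\ne Y')$ satisfies
$p\le\Pp(M<x\mid\xi)+R/x$. Fano's inequality gives
\[
 \frac{11h}{12}\le p\log\frac{eK}p=Lp+p\log\frac1{pT}\le Lp+\frac1T.
\]
\end{enumerate}
In all three cases,
\[
 \Ent(Y'\mid H_\tau)\le\Psi(\xi):=
 \frac{23}{24}\E[L_{Y'}\mid\xi]+2L\,\Pp(M<x\mid\xi)+\frac{2LR}x+\frac2T.
\]
The map $\chi'$ is a competitor in \eqref{eq:G} for every posterior. The
chosen algorithm therefore satisfies
\begin{equation}
\label{eq:fixed-noise}
 \E[\mathrm{cost}]\le R+\E[\Phi\mid\xi],\qquad
 \E G(\mu_\tau,\rho\lambda)\le\E[D_W(Y')\mid\xi]+\rho\lambda\Psi(\xi).
\end{equation}
By \eqref{eq:margin} and the choice of $\delta$,
\[
 \E\Psi(\xi)\le\frac{47}{48}\E L_{Y'}+\frac{960L^2R}{\alpha\lambda}+\frac2T.
\]
We have $47\rho/48\le1-2\alpha$ and $\lambda\le2T$. By \eqref{eq:budget}, the
two right-hand sides in \eqref{eq:fixed-noise} have means at most $R+G$ and
$G+C(L^2R+1)$.

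The mean of an integrable random vector in $\R^2$ is a finite convex
combination of its values. Mix the algorithms for the corresponding values
of $\xi$. The mixing variable is independent of $W$ and does not change the
posterior given the history. This proves \eqref{eq:phase} with $u=0$, $v=1$,
and $w=C(L^2R+1)$.

\paragraph{Iteration.}
Choose $1\le k\le CL$ with $2T\rho^{-k}\log K\le1$. Lemma~\ref{lem:iterate}
gives
\[
 \Val_{kT}\le kR+(1+k)(1+kw)\le CL^4(R+1).
\]
Run a nearly optimal stopped algorithm, repeat its terminal action after it
stops, and keep only the first $T$ rounds. Gaps are nonnegative, so the
regret is at most the cost plus the terminal loss. Hence
$\Reg_T(b)\le\Val_{kT}$. Let $R$ decrease to $\sup_{b'}\IC_T^{\AIR}(b')$ and
take the supremum over $b$. \qed

\subsection{Proof of Lemma~\ref{lem:representation}}
\label{app:representation}

Let $q$ be the law of $Y$, restricted to its support, and let $q_\omega$ be
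its conditional law given $W=\omega$. Take a unit-rate Poisson process
$T_1<T_2<\cdots$ with independent marks $Y_i\sim q$, independently of $W$.
The first arrival times $t_y$ of the different marks are independent
exponential variables with rates $q(y)$. Let $\psi(\omega)$ minimize
$t_yq(y)/q_\omega(y)$ over the support of $q_\omega$.

The rescaled times have rates $q_\omega(y)$. Therefore
$\psi(\omega)\sim q_\omega$, and their minimum has the law of $T_1$. Taking
expected logarithms gives
\[
 \E\log(t_{\psi(W)}/T_1)=\E\log\frac{q_W(Y)}{q(Y)}=I(W;Y).
\]
Given the process, bound the entropy of $\psi(W)$ by its cross-entropy with
the law proportional to $t_y^{-3}$. This yields
\[
 \Ent(\psi(W)\mid\psi)\le3I(W;Y)+\E\log\sum_y(T_1/t_y)^3.
\]
The summand for $y=Y_1$ equals one. Since $\log(1+x)\le x$, the last term is
at most
\[
 \E\sum_{i\ge2}\1\{Y_i\ne Y_1\}\Big(\frac{T_1}{T_i}\Big)^3
 =\Big(1-\sum_yq(y)^2\Big)\E\int_{T_1}^\infty\Big(\frac{T_1}t\Big)^3dt
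 =\frac12\Big(1-\sum_yq(y)^2\Big).
\]
Now apply \eqref{eq:mode}. \qed

\subsection{Proof of Theorem~\ref{thm:metric}}
\label{app:metric}

The lower bound is Proposition~\ref{prop:lower}. Fix $R>\IC_T(c,D)$ and put
\[
 \rho=\frac{24}{23},\qquad u=\frac2k,\qquad
 \beta=2^\kappa(1+\kappa k)^{\kappa-1}.
\]
We verify \eqref{eq:phase} with $v=0$ and $w=\beta R$. Let $Y=\chi(W)$ attain
$G(\mu,\lambda)=\Delta+\lambda h$, where $\Delta=\E D_W(Y)$ and $h=\Ent(Y)$.
The pair $(\mu,\chi)$ is not admissible at level $R$.

If $h=0$, stop at once; then $G(\mu,\rho\lambda)\le\Delta=G(\mu,\lambda)$. If
(C) fails, run an algorithm that witnesses the failure. Its expected cost is
at most $R$, and
\[
 \E G(\mu_\tau,\rho\lambda)\le\Delta+\rho\lambda\Ent(Y\mid H_\tau)
 \le G(\mu,\lambda).
\]

Otherwise there is a decision $\widehat Z$ with $\E D_W(\widehat Z)\le R$ and
$I(Y;\widehat Z)<h/12$. Let $W'$ be a conditionally independent copy of $W$
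given $\widehat Z$, and put $Y'=\chi(W')$. The pair $(W',\widehat Z)$ has the
law of $(W,\widehat Z)$. Thus
\[
 \Ent(Y')=h,\qquad I(W;Y')\le I(\widehat Z;Y')<h/12.
\]
The triangle inequality gives
\[
 d(z_W,Y')\le d(z_{W'},Y')+\{d(z_W,\widehat Z)+d(z_{W'},\widehat Z)\}.
\]
By convexity,
$(x+y)^\kappa\le(1+\theta)^{\kappa-1}x^\kappa+(1+1/\theta)^{\kappa-1}y^\kappa$
for $x,y\ge0$ and $\theta>0$. Take $\theta=1/(\kappa k)$, so that
$(1+\theta)^{\kappa-1}\le e^{1/k}\le1+u$. The term in braces has $\kappa$th
moment at most $2^\kappa R$. Consequently,
\[
 \E D_W(Y')\le(1+u)\Delta+\beta R.
\]
Apply Lemma~\ref{lem:representation} to $(W,Y')$. Every realization of $\psi$
is a competitor in \eqref{eq:G}. Averaging over $\psi$ gives
\[
 \Delta+\lambda h\le(1+u)\Delta+\beta R+\lambda\Big(\frac h4+\frac h2\Big),
\]
and hence $\lambda h\le4(u\Delta+\beta R)$. Stopping at once now suffices,
because
\[
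 G(\mu,\rho\lambda)\le G(\mu,\lambda)+\frac{\lambda h}{23}
 \le(1+u)G(\mu,\lambda)+\beta R.
\]

This proves \eqref{eq:phase}. Since $\rho\ge e^{1/24}$, the choice of $k$
gives $\overline D\rho^{-k}\log N\le\eta$. Using a nearest center of the
cover as the index shows that $G(\mu,\overline D\rho^{-k})\le2\eta$. By
Lemma~\ref{lem:iterate},
\[
 \Val_{kT}\le kR+e^2(2\eta+k\beta R)\le C_\kappa(k^\kappa R+\eta).
\]
Let $R$ decrease to $\IC_T(c,D)$. \qed

\subsection{Proof of Corollary~\ref{cor:growth}}
\label{app:growth}

Apply Theorem~\ref{thm:metric} with $c=\ell$,
$D_\omega(z)=Td(z_\omega,z)^\kappa$, $\overline D=T$, and $\eta=1$. If an
action $\widehat Z$ satisfies $T\E\ell_W(\widehat Z)\le R$, then
$\E D_W(\zeta(\widehat Z))\le R$. By data processing, (E) for $D$ implies
(E) for $T\ell$. Hence $\IC_T(\ell,D)\le\IC_T$. Repeating the terminal
decision and truncating at round $T$ gives $\Reg_T\le\Lambda\Val_{kT}$. The
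lower bound is Proposition~\ref{prop:lower}. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

We use Marton's inequality \citep[Theorem~8.2]{boucheron2013}: if $P$ is a
product law and $Q\ll P$, there is a coupling $(X,X')$ of $Q$ and $P$ with
$\sum_i\Pp(X_i\ne X_i')^2\le\KL(Q\|P)/2$.

Let $m_i=n2^i$, $\Omega=\calZ=\prod_{i=1}^n\{0,1\}^{m_i}$, and
$z_\omega=\omega$. Let $d$ be the sum of the normalized Hamming distances on
the $n$ blocks. An action is a set $S\subset\Omega$ with
$|S|\le2^{-n}|\Omega|$. It reveals $\omega$ if $\omega\in S$ and returns a
blank otherwise.

Under the uniform prior, the output along the all-blank path is independent
of $W$ and has expected loss $n/2$. The algorithm leaves this path with
probability at most $T2^{-n}$. Thus $\Val_T\ge n/2-nT2^{-n}\ge n/4$ for
$T\le2^{n-2}$.

Now suppose that $(\mu,\chi)$ has $h=\Ent(Y)>0$ and satisfies (C) with $T=1$.
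We show that (E) fails at every level $R\ge17$. The set
$S=\{\omega:\mu(\omega)\ge2^n/|\Omega|\}$ is an action. Its observation $O$
satisfies $I(Y;O)\le h/24$, so $p=\mu(S^c)>0$. Let $j\in\{0,\dots,n\}$ be
the largest integer with $\sum_{i\le j}m_i<h/(24p)$.

On $S$, set $\widehat Z=W$. On $S^c$, copy the first $j$ blocks of $W$. Given
$S^c$, $Y$, and those blocks, use Marton's coupling between the remaining
blocks of $W$ and a uniform string, and output the uniform string. On $S^c$,
this string is independent of $Y$ and the first $j$ blocks. Therefore
\[
 I(Y;\widehat Z)\le I(Y;O)+I(Y;\widehat Z\mid O)
 \le\frac h{24}+p\sum_{i\le j}m_i<\frac h{12}.
\]
If $j=n$, the loss is zero. Otherwise maximality gives $h/p\le48m_{j+1}$.
Given $S^c$, the entropy of $W$ is at least $\log|\Omega|-\log(2^n/p)$ and
the entropy of $Y$ is at most $h/p$. By the chain rule, the average KL
divergence in the couplings is at most
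\[
 \log(2^n/p)+h/p\le m_{j+1}\{49+\log(1/p)\}\le49m_{j+1}/p.
\]
The Cauchy--Schwarz and Jensen inequalities, applied in each block, give
\[
 \E d(W,\widehat Z)\le p\sum_{i>j}\sqrt{\frac{49m_{j+1}}{2pm_i}}
 \le\frac{7}{\sqrt2-1}<17. \qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:separation}}
\label{app:separation}

\paragraph{Part (i).}
Only the probe differs between the problems. For either kind of signal,
write $P_\mu$ for its law under the prior $\mu$, and define
\[
 Q(\mu,\nu;\varrho)=\sum_o\frac{(P_\mu(o)-P_\nu(o))^2}{P_\varrho(o)}.
\]
Put $g=\E_\mu W-\E_\nu W\in\R^m$. For the focused signal, direct computation
gives
\[
 Q(\mu,\nu;\varrho)=\frac1{4m}\sum_{j=1}^m
 \frac{g_j^2}{1-(\E_\varrho W_j)^2/4}\le\frac{\|g\|_2^2}{3m}.
\]
For the diffuse signal, the means of $\langle g,X\rangle$ under $\mu$ and
$\nu$ differ by $\|g\|_2^2/\sqrt m$. In every environment, its second moment
is at most $\langle g,\omega\rangle^2/m+\|g\|_2^2\le2\|g\|_2^2$. By
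Cauchy--Schwarz, $Q(\mu,\nu;\varrho)\ge\|g\|_2^2/(2m)$.

With $\varrho_t=t\mu+(1-t)\nu$, we have the identities
\begin{align*}
 \KL(P_\mu\|P_\nu)&=\int_0^1(1-t)\,Q(\mu,\nu;\varrho_t)\,dt,\\
 \sum_o\big(\sqrt{P_\mu(o)}-\sqrt{P_\nu(o)}\big)^2
 &=\frac2\pi\int_0^1\sqrt{t(1-t)}\,Q(\mu,\nu;\varrho_t)\,dt.
\end{align*}
The first is Taylor's formula. The second follows from
$\int_0^1\frac{\sqrt{t(1-t)}}{tx+(1-t)y}\,dt=\frac{\pi}{2(\sqrt x+\sqrt y)^2}$.
Thus both divergences are at least as large for the diffuse signal as for
the focused one. So is the mutual information with any index, which is an
average of KL divergences between mixtures. In problem $\mathsf M$, the type
of the signal is visible and independent of $\omega$. Each quantity is
therefore the convex combination of its two values with weights
$1-\varepsilon$ and $\varepsilon$. This proves (i).

\paragraph{Part (ii), upper bound.}
From $2n$ focused signals, form a bet $\widehat Z$ using the first $n$
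distinct coordinates and the first sign seen at each. There are fewer than
$n$ distinct coordinates with probability at most $(4n/m)^n$; in that case
use a fixed bet. Otherwise Hoeffding's inequality bounds the probability of
losing by $e^{-n/32}$. For large $m$ and every $\omega$,
\begin{equation}
\label{eq:bet}
 T\,\E_\omega\ell_\omega(\widehat Z)\le m\{(4n/m)^n+e^{-n/32}\}\le1.
\end{equation}
In problem $\mathsf M$, probe until $2n$ focused signals have arrived and
then repeat this bet. The regret is at most $2n/\varepsilon+1$.

\paragraph{Part (ii), lower bound.}
Take the uniform prior and $t=\lfloor m/(2000\log m)\rfloor$. Draw in advance
the diffuse signals for the first $t$ probes, and let $U_j$ be the sum of
their $j$th coordinates. By Hoeffding's inequality, with probability at least
$3/4$,
\[
 \max_j|U_j|\le t/\sqrt m+\sqrt{2t\log(8m)}.
\]
Given the signals, the coordinates of $W$ are independent, with means
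$\tanh(U_j\operatorname{artanh}(m^{-1/2}))$. On the displayed event these
means are at most $2|U_j|/\sqrt m\le1/8$ in absolute value. Each bet then has
posterior winning probability at most $e^{-n/128}\le1/(4m)$.

Given the signals and the algorithm's random seed, the actions in the first
$t$ rounds follow a fixed sequence until the first win. On the displayed
event, a union bound shows that a win occurs in these rounds with probability
at most $1/4$. Every environment has a winning bet, so the Bayes regret is at
least $t/2$.

\paragraph{Part (iii).}
Fix any prior and index. Start from $2n$ focused signals and replace them by
diffuse signals one at a time. Apply the comparison in part (i) to the
posterior given the other $2n-1$ signals. By the chain rule, no replacement
decreases the total information about $Y$. Hence the algorithm that makes
$2n$ probes in problem $\mathsf D$ has cost $2n$ and satisfies
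\[
 I(Y;H_{2n})\ge I(Y;\widehat Z).
\]
In view of \eqref{eq:bet}, conditions (E) and (C) cannot both hold at a level
$R\ge2n$ when $\Ent(Y)>0$. Thus $\IC_T\le2n$.

\paragraph{Part (iv).}
Append a bit $\vartheta$ to the environment. Give probes and bets reward
zero, and let a winning bet also reveal $\vartheta$. Add two actions that
guess $\vartheta$; they earn reward one when correct and return no
observation. Corollary~\ref{cor:growth} applies with $\calZ$ the two guesses
under the discrete metric, because all other actions have gap one.

The proof of (i) is unchanged. In problem $\mathsf M$, play the bet
$\widehat Z$ once and then guess, for regret at most $2n/\varepsilon+2$. In
problem $\mathsf D$, take $\vartheta$ uniform and independent of $W$. With
probability at least $1/2$, no bet wins in the first $t$ rounds. Given this
event, the actions in those rounds are independent of $\vartheta$, which is
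still uniform. The regret is therefore at least $t/4$. \qed

\section*{Mathematical provenance}
\addcontentsline{toc}{section}{Mathematical provenance}

\paragraph{The sandwich.}
The question, the information index, and the Bellman capacity recursion come
from \citet{xu2026}, which builds on the interactive Fano method of
\citet{chen2024}. The potential \eqref{eq:G} is the objective of
entropy-constrained quantization \citep{chou1989}. Rate--distortion learning
targets were used for upper bounds by \citet{dong2018} and
\citet{arumugam2021}. Deriving a hard prior from the failure of amplification
is in the spirit of the hard-core lemma of \citet{impagliazzo1995}. Isolating
an optimum by random weights is due to \citet{mulmuley1987}, and our use of
exponential noise follows \citet{kalai2005}. Lemma~\ref{lem:representation}
gives a different entropy estimate for the construction of \citet{li2018}.

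\paragraph{The separation.}
\citet{gavinsky2019} and \citet{bendavid2020} separate many weak queries from
a few exact ones in query complexity. In their examples the weak queries are
the more useful; in ours the roles are reversed. The hidden bit in part (iv)
adapts the indexing device of \citet{bendavid2020}. The passage from a
$\chi^2$ comparison to a comparison of mutual informations is known from the
theory of less noisy channels \citep{makur2018}.

\end{document}
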